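# Sharp Exponential Bounds on the Distortion of Remote Estimation under Energy Harvesting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor powered by i.i.d. energy packets forwards $N$ samples of a Gaussian field to a fusion center in blocks of $Q$, emptying its battery on every block. The covariance of the field has $s$ equal non-zero eigenvalues. Özçelikkale, McKelvey and Viberg gave high-probability bounds on the minimum mean-square error (MMSE) of this system, which become vacuous as $s$ grows with $N/s$ and $Q$ fixed. We bound every positive exponential moment of the MMSE in terms of a scalar estimation problem. When the samples have equal variance, the probability of missing any target above the average scalar error then decays exponentially in $s$. If, in addition, $N/s$ is an integer and one of $N/s$ and $Q$ divides the other, the moment bound is attained. It then gives the exact worst-case exponent for every arrival distribution. A companion bound contains the earlier theorem. The main tool is a determinant inequality for randomly weighted sums of non-commuting positive semi-definite matrices.

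## I. Introduction

A sensor that runs on harvested energy cannot know how much power it will have for its next transmission. The quality of the estimate formed from its data is therefore random. Correlation in the field offers protection, since a sample sent with little energy can be inferred from the others. Buffering also helps, since it averages the supply. In this work we determine how much reliability these two mechanisms guarantee.

### A. Prior Work

Energy harvesting (EH) with only statistical knowledge of the arrivals has been studied for channel capacity [2], [3] and for the estimation of Markov sources [4]. Our starting point is the block transmission model of Özçelikkale, McKelvey and Viberg [1], which is related to the erasure model of [5]. Their main result [1, Thm. 3.1] controls the MMSE through the smallest eigenvalue of a random matrix, using the matrix Bernstein inequality.

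Better estimates of that eigenvalue follow from the matrix Chernoff inequality [6], from universality [7] and from Gaussian comparison [8], [9]. However, the smallest eigenvalue can vanish with probability close to one while the MMSE stays small (Remark 3.2). Interior eigenvalues and partial sums of eigenvalues are treated in [10], [11]. Concentration of spectral averages is studied in [12], and that of the MMSE of random channels in [13]. As far as we know, none of these results gives the worst-case tail exponent of the MMSE.

Closer in form to our result are comparisons with scalar models. These are known for expected traces of powers [14] and for the rank of a random subset of a matroid [15], [16]. For commuting matrices, Finner's inequality [17] and the read-$k$ bounds [18] give exponents proportional to the dimension.

### B. Contributions

Suppose that the samples have equal variance and that $N/s$ is an integer. Let $E_t$ be the energy packets, $\sigma_w^2$ the noise variance, $P_x$ the total signal power and $\varepsilon$ the MMSE. Put $n=\max\{N/s,Q\}$ and

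$$Z=\Big(1+\frac{N}{s\sigma_w^2}\,\frac{E_1+\dots+E_n}{n}\Big)^{-1}.$$

A special case of our main theorem is

$$\mathbb E\exp\Big(\beta\,\frac Nn\,\frac{\varepsilon}{P_x}\Big)\le\big(\mathbb E\,e^{\beta Z}\big)^{N/n},\qquad\beta\ge0 .$$

Thus $\varepsilon/P_x$ obeys the Chernoff bound of an average of $N/n$ independent copies of $Z$. If one of $N/s$ and $Q$ divides the other, some signal gives equality. The exponent is then the best possible for this class of signals.

The general theorem allows unequal variances and unbounded packets, and it implies both bounds of [1, Thm. 3.1]. We also show that block transmission is never worse than the equidistant sampling scheme of [1], in the mean or in any positive exponential moment.

The proof rests on a determinant inequality (Thm. 7.1), which is a case of Finner's inequality when the matrices are diagonal projections. We borrow the use of variational formulas for quantum relative entropy from [19], [20]. The pairing of a chain rule with data processing is in the spirit of [21].

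Section II describes the model and Section III states the bounds. Section IV treats stationary signals, Section V gives an example, and Section VI concludes. The proofs are in Sections VII–X.

*Notation:* $A^\dagger$ is the conjugate transpose, $\|A\|$ the spectral norm and $\succeq$ the positive semi-definite (p.s.d.) order. Logarithms are natural. The binary divergence is $D_b(\alpha\|p)=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}$, with the usual conventions at $0$ and $1$.

## II. System Model

We use the model of [1].

### A. Signal Model

The field is $\mathbf x\sim\mathcal{CN}(0,\frac{P_x}{s}U_sU_s^\dagger)$, where $U_s\in\mathbb C^{N\times s}$ and $U_s^\dagger U_s=I_s$. Let $u_1,\dots,u_N$ be the columns of $U_s^\dagger$, so that $x_t$ has variance $\frac{P_x}{s}\|u_t\|^2$. Put $\eta_U=\max_t\|u_t\|^2$ and $\eta_L=\min_t\|u_t\|^2$, and assume $\eta_L>0$. The samples have equal variance exactly when $\eta_L=\eta_U=s/N$.

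### B. Sensing and Communications to the Fusion Center

Time is divided into $N_T=N/Q$ slots of length $Q$. The samples $\bar{\mathbf x}_k$ of slot $k$ are amplified and received as

$$\bar{\mathbf y}_k=\sqrt{p_k}\,\bar{\mathbf x}_k+\bar{\mathbf w}_k, \tag{1}$$

where the noise is independent and white with distribution $\mathcal{CN}(0,\sigma_w^2)$. Let $W_k$ be the sum of $u_tu_t^\dagger$ over slot $k$. Then $\sum_kW_k=I_s$.

### C. Energy Constraints at the Sensor

The packets $E_t\ge0$ are i.i.d. and independent of the field and the noise. Their mean is $\mu_E\in(0,\infty)$. Their variance, when finite, is denoted by $\varrho_E$. The energy $\bar E_k$ collected in slot $k$ is stored without overflow and spent entirely on that slot, so

$$p_k=\frac{s\,\bar E_k}{P_x\operatorname{tr}W_k}. \tag{2}$$

### D. Estimation at the Fusion Center

The fusion center knows the gains $p_k$. By (2), its MMSE $\operatorname{tr}[(\frac{s}{P_x}I_s+\sigma_w^{-2}\sum_kp_kW_k)^{-1}]$ equals

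$$\varepsilon=\frac{P_x}{s}\operatorname{tr}\big[(I_s+X)^{-1}\big],\qquad X=\frac1{\sigma_w^2}\sum_{k=1}^{N_T}\bar E_k\frac{W_k}{\operatorname{tr}W_k}. \tag{3}$$

From here on, probabilities and expectations refer to the energy arrivals.

## III. Performance Bounds

The signal enters our bounds through

$$d=\min_k\frac{\operatorname{tr}W_k}{\|W_k\|},\qquad T=Q\sum_k\frac{W_k}{\operatorname{tr}W_k}. \tag{4}$$

The number $d$ measures the degrees of freedom within one slot. Let $\tau_1,\dots,\tau_s$ be the eigenvalues of $T$. Since $\|W_k\|\le\min\{1,\operatorname{tr}W_k\}$ and $Q\eta_L\le\operatorname{tr}W_k\le Q\eta_U$, we have

$$d\ge\max\{1,Q\eta_L\},\qquad\tau_i\ge1/\eta_U. \tag{5}$$

Fix $q\in(0,d]$. By (5), the choice $q=\max\{1,Q\eta_L\}$ is always allowed. Put

$$M=\frac sq,\qquad n=\frac q{\eta_U},\qquad\ell(\theta)=\mathbb E\exp\Big(-\frac{\theta E_1}{q\sigma_w^2}\Big). \tag{6}$$

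For real $c>0$, define

$$z_{c,j}=\int_0^\infty\frac{\theta^{j-1}e^{-\theta}}{(j-1)!}\,\ell(\theta)^c\,d\theta,\qquad\Phi_c(\beta)=1+\sum_{j\ge1}\frac{\beta^j}{j!}z_{c,j}. \tag{7}$$

Write $\bar z=z_{n,1}\in(0,1)$, and let

$$\mathcal I(\delta)=\sup_{\beta\ge0}\{\beta\delta-\log\Phi_n(\beta)\},\qquad\pi(a)=\inf_{\theta\ge0}e^{\theta a}\ell(\theta)^n. \tag{8}$$

When $n$ is an integer, these quantities describe a scalar problem. Let

$$Y=\frac{E_1+\dots+E_n}{q\sigma_w^2},\qquad Z=\frac1{1+Y}. \tag{9}$$

Then $Z$ is the normalized MMSE of one Gaussian variable observed at signal-to-noise ratio (SNR) $Y$. We have $\bar z=\mathbb EZ$ and $\Phi_n(\beta)=\mathbb Ee^{\beta Z}$, and $\pi(a)$ is the Chernoff bound on $\mathbb P(Y\le a)$.

Our main result is the following.

**Theorem 3.1.** *For every $q\in(0,d]$, the following bounds hold.*

*I. For all $\beta\ge0$,*

$$\mathbb E\exp\Big(\beta M\frac{\varepsilon}{P_x}\Big)\le\prod_{i=1}^s\Phi_{q\tau_i}(\beta)^{1/q}\le\Phi_n(\beta)^M. \tag{10}$$

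*Consequently $\mathbb E\varepsilon\le\bar zP_x$, and for $\delta\in(\bar z,1)$,*

$$\mathbb P(\varepsilon\ge\delta P_x)\le e^{-M\mathcal I(\delta)}\le e^{-MD_b(\delta\|\bar z)}. \tag{11}$$

*II. For $a\ge0$ and $m\in\{1,\dots,s\}$, let*

$$\varepsilon_{m,a}=\Big(\frac{m-1}{s}+\frac{s-m+1}{s}\,\frac1{1+a}\Big)P_x .$$

*Then*

$$\mathbb P(\varepsilon\ge\varepsilon_{m,a})\le\frac{s\,\pi(a)}m, \tag{12}$$

*and, if $\pi(a)<m/s$,*

$$\mathbb P(\varepsilon\ge\varepsilon_{m,a})\le\exp\big(-MD_b(m/s\,\|\,\pi(a))\big). \tag{13}$$

**Proof:** See Section VII.

The bound on the mean and (12) can also be derived from the trace inequality of [6]. The new statements are (10), (11) and (13), whose exponents carry the factor $M$. Bound II is useful at very high SNR, where $\bar z$ is dominated by rare losses of a whole signal dimension.

*Comparison with the earlier bounds:* Let $h(y)=(1+y)\log(1+y)-y$ and

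$$f_{bt}(\mu,\varrho,r)=2s\exp\Big(-\frac{\varrho}{\mu^2}h\Big(\frac{\mu r}{\varrho}\Big)\Big).$$

Assume $E_t\le r_E\mu_E$ and $\varrho_E>0$. Take $r\in(0,1/\eta_U]$, and take $\gamma$ such that $\bar p=\mathbb P(\bar E_1\ge\gamma\mu_E)$ lies in $(0,1)$. Put

$$c_0=\frac{\min\{Q\eta_U,1\}}{\eta_L},\qquad v=\frac{\varrho_E}{\mu_E^2},\qquad v'=\frac1{\bar p}-1 .$$

Then [1, Thm. 3.1] states that $\mathbb P(\varepsilon\ge P_x/(1+a_J))\le f_{bt}(\mu_J,\varrho_J,r)$ for $J\in\{I,II\}$, where

$$a_I=\frac{\mu_E}{\sigma_w^2}\Big(\frac1{\eta_U}-r\Big),\qquad\mu_I=c_0\max\{r_E-1,1\},\qquad\varrho_I=\frac{c_0v}{Q\eta_L},$$

$$a_{II}=\frac{\bar p\gamma}{Q}\,a_I,\qquad\mu_{II}=c_0\max\{v',1\},\qquad\varrho_{II}=\frac{c_0v'}{\eta_L}.$$

**Proposition 3.1.** *Under these assumptions, if $\max\{1,Q\eta_L\}\le q\le d$, then $s\,\pi(a_J)\le\frac12f_{bt}(\mu_J,\varrho_J,r)$ for $J\in\{I,II\}$.*

**Proof:** See Section IX.

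Hence the case $m=1$ of (12) contains the earlier theorem. Now consider equal variances, with $N/s$, $Q$, $q$, the noise and the arrival distribution fixed. Then $f_{bt}$ grows linearly in $s$, whereas (11) decays exponentially in $s$.

*Optimality:* The next result shows that Bound I is attained.

**Theorem 3.2.** *Let $q$ be a positive integer dividing both $Q$ and $s$, and suppose that $M=s/q$ divides $N_T$. Let $\mathcal S$ be the set of signals with equal variances and $d\ge q$. Then $n=qN/s$ is an integer, and the following hold.*

1. *There is a signal in $\mathcal S$ for which, under every arrival distribution, $\varepsilon/P_x$ is the average of $M$ independent copies of $Z$. Hence, for all $\beta\ge0$,*
$$\max_{\mathcal S}\mathbb E\exp(\beta M\varepsilon/P_x)=\big(\mathbb Ee^{\beta Z}\big)^M. \tag{14}$$

2. *Fix $q$, $Q$, $N/s$, $\sigma_w^2$ and the arrival distribution, and let $s\to\infty$ through multiples of $q$. For $\delta\in(\bar z,1)$,*
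$$\lim-\frac1M\log\sup_{\mathcal S}\mathbb P(\varepsilon\ge\delta P_x)=\mathcal I(\delta). \tag{15}$$

3. *Among arrival distributions with mean $\mu_E$ and variance $\varrho_E$, the value (14) is largest when $E_t=\mu_E/p$ with probability $p=\mu_E^2/(\mu_E^2+\varrho_E)$ and $E_t=0$ otherwise.*

**Proof:** See Section VIII.

The proof of part 3 shows that this two-point distribution maximizes $\ell$ pointwise. Substituting it into (6) therefore gives a version of Thm. 3.1, for any signal, that needs only the mean and the variance of the packets.

**Remark 3.1.** Suppose that $N/s$ is an integer and that one of $N/s$ and $Q$ divides the other. Then $q=\max\{1,Qs/N\}$ meets the conditions of Thm. 3.2. By (5), $\mathcal S$ then contains *all* signals with equal variances, and

$$n=\max\{N/s,Q\},\qquad M=N/n .$$

Among such buffer sizes, the worst-case mean error and exponent do not depend on $Q$ as long as $Q\le N/s$. Beyond that point, $Y$ is proportional to an average of $Q$ packets. By Jensen's inequality and the law of large numbers, the worst-case mean error then decreases towards the off-line benchmark of [1],

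$$\varepsilon_d=\frac{P_x}{1+\mu_EN/(s\sigma_w^2)} .$$

This gives an exact worst-case form of the observation in [1] that buffering matters little for signals with few degrees of freedom.

**Remark 3.2.** Take the signal of part 1 and the arrivals of part 3, with $\varrho_E>0$. Then $X$ is singular with probability $1-(1-(1-p)^n)^M$, which tends to one in the limit of part 2. Hence no argument that passes through $\varepsilon\le P_x/(1+\lambda_{\min}(X))$ can give a non-trivial guarantee for $\mathcal S$ in that limit.

## IV. Circularly Wide-Sense Stationary Signals

For a circularly wide-sense stationary (c.w.s.s.) signal, $U_s$ consists of the columns of the unitary DFT matrix indexed by a frequency set $\Omega$. The variances are equal and $T=\frac NsI_s$. Let $C_Q$ be the matrix of correlation coefficients of $Q$ consecutive samples. Each $W_k$ has the same non-zero eigenvalues as $\frac sNC_Q$, so

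$$d=Q/\|C_Q\| .$$

Weak correlation within a slot thus permits a larger $q$, up to $q=Q$.

The bound is attained within this family. Suppose that $Q$ divides $s$, that $s$ divides $N$, and that $\Omega=\frac Ns\{0,\dots,s-1\}$. Then $u_t$ has period $s$, and $u_1,\dots,u_s$ are orthogonal. Up to a change of basis, this is the signal constructed in Section VIII with $q=Q$.

### A. Low-pass c.w.s.s. signals

Let $\Omega=\{0,\dots,s-1\}$, where $s$ divides $N$. The equidistant scheme of [1] sends one sample at a fixed position in each period of $N/s$ epochs, using all the energy of that period. Denote its MMSE by $\varepsilon_u$. In [1], this scheme and block transmission with $Q=N/s$ received the same upper bound. We can compare the errors themselves.

**Theorem 4.1.** *For this signal and every $Q$ dividing $N$, including $Q=1$, block transmission satisfies*

$$\mathbb E\varepsilon\le\mathbb E\varepsilon_u,\qquad\mathbb Ee^{\beta\varepsilon}\le\mathbb Ee^{\beta\varepsilon_u}\quad\text{for all }\beta\ge0 .$$

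**Proof:** See Section X.

## V. Numerical Results

Consider any signal with equal variances, $N=8s$ and $Q=1$. Let $E_t$ equal $0$ or $\sigma_w^2$, each with probability $1/2$. With $q=1$ we have $n=8$, $M=s$ and $Y\sim\mathrm{Binomial}(8,1/2)$. The off-line error is $0.2P_x$, and $\bar z=511/2304\approx0.2218$.

Summing nine terms gives $\log\Phi_8(2)<0.4646$ and $\log\Phi_8(3)<0.7211$. These values yield the last column of the table, which lists bounds on $\mathbb P(\varepsilon\ge\delta P_x)$ for $s\ge11$.

| $\delta$ | [1, Thm. 3.1] | Matrix Chernoff | Bounded differences | Thm. 3.1 |
|---|---|---|---|---|
| 0.25 | exceeds 1 | exceeds 1 | $\approx e^{-0.0008s}$ | $e^{-0.035s}$ |
| 0.30 | exceeds 1 | exceeds 1 | $\approx e^{-0.0061s}$ | $e^{-0.178s}$ |

The other entries are obtained as follows.

- Both bounds of [1] are at least $2se^{-8h(1)}>s/11$.
- The matrix Chernoff bound is $s\,\pi(1/\delta-1)$, which exceeds $0.48s$.
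- One packet changes $\operatorname{tr}[(I_s+X)^{-1}]$ by at most $1/2$. The bounded difference method used in [12], together with $\mathbb E\varepsilon\le\bar zP_x$, therefore gives $e^{-s(\delta-\bar z)^2}$.

For $s=512$, Thm. 3.1 guarantees $\varepsilon<0.25P_x$ except with probability below $2\times10^{-8}$.

## VI. Conclusions

We have bounded the exponential moments of the distortion of a block-transmitting EH sensor by those of a scalar problem. Under the conditions of Thm. 3.2, this identifies a least favourable signal, a least favourable arrival distribution and the exact worst-case exponent. These optimality statements concern a class of signals, and a particular signal may perform better. When the divisibility conditions fail, Thm. 3.1 remains valid, but we do not claim that it is attained.

## VII. Proof of Thm. 3.1

The theorem follows from an inequality that does not depend on the EH model.

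**Theorem 7.1.** *Let $q>0$, and let $A_1,\dots,A_K$ be $s\times s$ matrices with $0\preceq A_k\preceq I_s$ and $\operatorname{tr}A_k\le q$. Let $\xi_1,\dots,\xi_K$ be independent non-negative random variables, and put $\kappa_k(\theta)=\log\mathbb Ee^{-\theta\xi_k}$. Let $g(x)=\int e^{-\theta x}d\nu(\theta)$, where $\nu$ is a non-zero finite positive measure on $[0,\infty)$. Then*

$$\mathbb E\Big[\Big(\det g\big(\textstyle\sum_k\xi_kA_k\big)\Big)^{1/q}\Big]\le\Big(\det\int\exp\big(\textstyle\sum_k\kappa_k(\theta)A_k\big)\,d\nu(\theta)\Big)^{1/q}. \tag{16}$$

For p.s.d. matrices $V,V'$ with $\operatorname{range}V\subseteq\operatorname{range}V'$, let $D(V\|V')=\operatorname{tr}[V(\log V-\log V')]$. We use $0\log0=0$ throughout. We need two standard cases of the monotonicity of $D$ under trace-preserving completely positive maps [22].

**Lemma 7.1** ([22]). *For pairs of matrices as above,*

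$$D\big(\textstyle\sum_jV_j\,\big\|\,\sum_jV_j'\big)\le\sum_jD(V_j\|V_j'), \tag{17}$$

*and, if $0\preceq A\preceq I_s$,*

$$D(V\|V')\ge\sum_{C\in\{A,\,I_s-A\}}\operatorname{tr}[CV]\log\frac{\operatorname{tr}[CV]}{\operatorname{tr}[CV']}, \tag{18}$$

*where the sum always has two terms.*

No trace normalization is needed, since rescaling either argument changes both sides of the monotonicity inequality in the same way.

For a finite family $\mathbf H=(H_j)$ of Hermitian matrices, define

$$\Psi(\mathbf H)=\max\Big\{\sum_j\operatorname{tr}[V_jH_j-V_j\log V_j]\;:\;V_j\succeq0,\ \sum_jV_j=I_s\Big\}. \tag{19}$$

The maximum exists by compactness.

**Lemma 7.2.** *We have $\Psi(\mathbf H)\le\log\det\sum_je^{H_j}$, with equality if the $H_j$ commute.*

**Proof:** The objective in (19) equals $-\sum_jD(V_j\|e^{H_j})$. By (17), it is at most $-D(I_s\|\sum_je^{H_j})=\log\det\sum_je^{H_j}$. If the $H_j$ commute, the choice $V_j=e^{H_j}(\sum_ie^{H_i})^{-1}$ gives equality. ∎

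The next lemma is the central step.

**Lemma 7.3.** *Let $0\preceq A\preceq I_s$ and $\operatorname{tr}A\le q$. Let $(\zeta_j)$ be a real random vector that takes finitely many values and satisfies $\mathbb Ee^{\zeta_j}\le1$ for each $j$. Then*

$$\mathbb E\exp\Big(\frac1q\Psi\big((H_j+\zeta_jA)_j\big)\Big)\le\exp\Big(\frac1q\Psi(\mathbf H)\Big). \tag{20}$$

**Proof:** Let the outcomes $\omega$ have probabilities $P_\omega>0$. Let $\Psi_\omega$ be the value of $\Psi((H_j+\zeta_{j\omega}A)_j)$, and let $(V_{j\omega})_j$ attain it. Denote the left side of (20) by $L$, and define the probability distribution $R_\omega=P_\omega e^{\Psi_\omega/q}/L$. Then

$$q\log L=\sum_\omega R_\omega\Psi_\omega-q\sum_\omega R_\omega\log\frac{R_\omega}{P_\omega}. \tag{21}$$

Put

$$\bar V_j=\sum_\omega R_\omega V_{j\omega},\qquad a_{j\omega}=\operatorname{tr}[AV_{j\omega}],\qquad\bar a_j=\sum_\omega R_\omega a_{j\omega}.$$

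The family $(\bar V_j)$ is feasible in (19), and the range of $\bar V_j$ contains that of every $V_{j\omega}$. Moreover,

$$\sum_\omega R_\omega\operatorname{tr}[V_{j\omega}\log V_{j\omega}]=\operatorname{tr}[\bar V_j\log\bar V_j]+\sum_\omega R_\omega D(V_{j\omega}\|\bar V_j).$$

It follows that

$$\sum_\omega R_\omega\Psi_\omega\le\Psi(\mathbf H)+\sum_{j,\omega}R_\omega\big[\zeta_{j\omega}a_{j\omega}-D(V_{j\omega}\|\bar V_j)\big]. \tag{22}$$

Apply (18) to $D(V_{j\omega}\|\bar V_j)$ and average with respect to $R$. The term with $C=I_s-A$ has a non-negative average, by the convexity of $y\log y$. Hence

$$\sum_\omega R_\omega D(V_{j\omega}\|\bar V_j)\ge\sum_\omega R_\omega a_{j\omega}\log\frac{a_{j\omega}}{\bar a_j}. \tag{23}$$

Next, $\sum_ja_{j\omega}=\operatorname{tr}A\le q$ for every $\omega$, and this sum does not depend on $\omega$. Since $\sum_\omega R_\omega\log(R_\omega/P_\omega)\ge0$, we obtain

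$$q\sum_\omega R_\omega\log\frac{R_\omega}{P_\omega}\ge\sum_{j,\omega}R_\omega a_{j\omega}\log\frac{R_\omega}{P_\omega}. \tag{24}$$

Combine (21)–(24), omitting the terms with $a_{j\omega}=0$, which vanish. This gives

$$q\log L-\Psi(\mathbf H)\le\sum_{j,\omega}R_\omega a_{j\omega}\log\frac{P_\omega e^{\zeta_{j\omega}}\bar a_j}{R_\omega a_{j\omega}}\le\sum_j\bar a_j\log\sum_\omega P_\omega e^{\zeta_{j\omega}}\le0 .$$

The second inequality is Jensen's inequality with the weights $R_\omega a_{j\omega}/\bar a_j$, applied for each $j$ with $\bar a_j>0$. ∎

**Proof of Thm. 7.1:** First suppose that each $\xi_k$ takes finitely many values and that $\nu$ has finitely many atoms $\theta_j$, with masses $\nu_j>0$. For $k=0,\dots,K$, let

$$H_j^{(k)}=(\log\nu_j)I_s-\theta_j\sum_{l\le k}\xi_lA_l+\sum_{l>k}\kappa_l(\theta_j)A_l .$$

Then $H_j^{(k)}=H_j^{(k-1)}+\zeta_jA_k$, where $\zeta_j=-\theta_j\xi_k-\kappa_k(\theta_j)$ satisfies $\mathbb Ee^{\zeta_j}=1$. Apply Lemma 7.3 conditionally on $\xi_1,\dots,\xi_{k-1}$, for $k=K,\dots,1$. We get

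$$\mathbb E\,e^{\Psi(\mathbf H^{(K)})/q}\le e^{\Psi(\mathbf H^{(0)})/q}.$$

The matrices $H_j^{(K)}$ commute, so by Lemma 7.2 the left side equals the left side of (16). By the same lemma, the right side is at most the right side of (16).

For the general case, let $\phi_l(y)=\min\{l,\lfloor ly\rfloor/l\}$. Keeping $\nu$ finitely supported, replace each $\xi_k$ by $\phi_l(\xi_k)$ and let $l\to\infty$. Then replace a general $\nu$ by its image under $\phi_l$ and let $l\to\infty$ again. The matrix exponentials on both sides of (16) have norm at most one and depend continuously on their arguments, and each $\kappa_k$ is continuous. Bounded convergence justifies both limits. ∎

We now return to the EH system. Take

$$A_k=\frac{qW_k}{\operatorname{tr}W_k},\qquad\xi_k=\frac{\bar E_k}{q\sigma_w^2}.$$

Then $\operatorname{tr}A_k=q$, and $A_k\preceq I_s$ because $q\le d$. Also $\sum_k\xi_kA_k=X$ and $\kappa_k=Q\log\ell$, so that $\sum_k\kappa_k(\theta)A_k=(q\log\ell(\theta))\,T$. Since $\ell\le1$ and $q\tau_i\ge n$, inequality (16) gives

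$$\mathbb E\big[(\det g(X))^{1/q}\big]\le\prod_{i=1}^s\Big(\int\ell^{\,q\tau_i}d\nu\Big)^{1/q}\le\Big(\int\ell^{\,n}d\nu\Big)^M. \tag{25}$$

*Bound I.* Let $\nu$ be a unit mass at $0$ plus the density

$$\sum_{j\ge1}\frac{\beta^j}{j!}\,\frac{\theta^{j-1}e^{-\theta}}{(j-1)!}.$$

Its total mass is $e^\beta$, and $g(x)=\exp(\beta/(1+x))$. By (3), $(\det g(X))^{1/q}=\exp(\beta M\varepsilon/P_x)$. By (7), $\int\ell^cd\nu=\Phi_c(\beta)$. Thus (25) is (10).

The outer terms of (10) both equal one at $\beta=0$. Comparing their right derivatives there gives $\mathbb E\varepsilon\le\bar zP_x$. Markov's inequality gives the first inequality in (11).

The number $z_{n,j}$ is the mean of the non-increasing function $\ell^n$ at a sum of $j$ independent standard exponential variables. Hence $z_{n,j}\le\bar z$, and $\Phi_n(\beta)\le1+(e^\beta-1)\bar z$. The second inequality in (11) now follows, with $1+y=e^\beta$, from the elementary identity

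$$\inf_{y\ge0}\,(1+y)^{-\alpha}(1+yp)=e^{-D_b(\alpha\|p)},\qquad0\le p<\alpha\le1. \tag{26}$$

*Bound II.* Let $K_a$ be the number of eigenvalues of $X$ in $[0,a]$. For $y,\theta\ge0$, take $g(x)=1+ye^{\theta(a-x)}$. Then $g\ge1$ everywhere and $g\ge1+y$ on $[0,a]$, so $\det g(X)\ge(1+y)^{K_a}$. Applying (25) and taking the infimum over $\theta$ gives

$$\mathbb E(1+y)^{K_a/q}\le(1+y\,\pi(a))^M. \tag{27}$$

Comparing right derivatives at $y=0$ gives $\mathbb EK_a\le s\,\pi(a)$, so $\mathbb P(K_a\ge m)\le s\,\pi(a)/m$. If $\pi(a)<m/s$, Markov's inequality with (27) and (26) gives $\mathbb P(K_a\ge m)\le e^{-MD_b(m/s\|\pi(a))}$.

Finally, if $K_a<m$, then at least $s-m+1\ge1$ eigenvalues exceed $a$, and (3) gives $\varepsilon<\varepsilon_{m,a}$. This proves (12) and (13). ∎

## VIII. Proof of Thm. 3.2

We have $n=qN/s=Q\,N_T/M$, which is an integer.

*Part 1.* Split the standard basis of $\mathbb C^s$ into $M$ groups of $q$ vectors, and let $\Pi_1,\dots,\Pi_M$ be the projections onto their spans. Assign $N_T/M$ slots to each group. In each slot, let $u_t$ run through the vectors of the assigned group, scaled by $\sqrt{s/N}$, using each vector $Q/q$ times.

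Every basis vector occurs $(N_T/M)(Q/q)=N/s$ times in total. Hence $\sum_tu_tu_t^\dagger=I_s$, and we have defined a signal with equal variances. For a slot of group $i$, $W_k/\operatorname{tr}W_k=\Pi_i/q$, so $d=q$.

Each group collects $n$ packets, and different groups collect different packets. Therefore $X=\sum_iY_i\Pi_i$, where the $Y_i$ are independent copies of $Y$. By (3),

$$\frac\varepsilon{P_x}=\frac1M\sum_{i=1}^M\frac1{1+Y_i}.$$

Together with (10), this proves (14).

*Part 2.* The number $N_T/M=qN/(Qs)$ and the distribution of $Z$ do not change along the limit. By (11), the supremum in (15) is at most $e^{-M\mathcal I(\delta)}$. Cramér's theorem for half-lines [24, Cor. 2.2.19] states that, for i.i.d. copies $Z_i$ of a bounded variable $Z$ and $\delta>\mathbb EZ$,

$$\lim_{M\to\infty}-\frac1M\log\mathbb P\Big(\frac1M\sum_{i=1}^MZ_i\ge\delta\Big)=\sup_{\beta\ge0}\{\beta\delta-\log\mathbb Ee^{\beta Z}\}.$$

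Applied to the signal of part 1, it gives the matching lower bound on the supremum.

*Part 3.* By (7), it suffices to show that the two-point distribution maximizes $\ell$ pointwise. This fact is classical [23], and we include a short proof. For $\vartheta\ge0$, the function $\chi(x)=\int_0^\vartheta e^{-yx}dy$ is convex. Jensen's inequality under the probability measure with density $E_1/\mu_E$ gives

$$1-\mathbb Ee^{-\vartheta E_1}=\mathbb E[E_1\chi(E_1)]\ge\mu_E\,\chi\big(\mathbb EE_1^2/\mu_E\big)=p\big(1-e^{-\vartheta\mu_E/p}\big).$$

The two-point distribution has the required mean and variance, and it gives equality. ∎

## IX. Proof of Prop. 3.1

Let $\psi_\mu(y)=(e^{\mu y}-1-\mu y)/\mu^2$, which is non-decreasing in $\mu>0$ for $y\ge0$. A direct minimization gives

$$\tfrac12f_{bt}(\mu,\varrho,r)=s\inf_{y\ge0}\exp\big(-yr+\varrho\,\psi_\mu(y)\big). \tag{28}$$

We use Bennett's inequality [23] in the following form. If $F\ge0$ has mean $c>0$ and variance $bc^2$, then

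$$\log\mathbb Ee^{-\vartheta F}\le-\vartheta c+b\,(e^{\vartheta c}-1-\vartheta c),\qquad\vartheta\ge0. \tag{29}$$

Note also that $Q/c_0=\max\{\eta_L/\eta_U,Q\eta_L\}\le q$, so $Q/q\le c_0$.

For $J=I$, apply (29) to $F=E_1$ and set $\theta=y\sigma_w^2/\mu_E$. This gives

$$\theta a_I+n\log\ell(\theta)\le-yr+\frac{v}{q\eta_U}\,\psi_{1/q}(y).$$

Here $1/q\le\mu_I$ and $v/(q\eta_U)\le\varrho_I$, so (8) and (28) prove the claim.

For $J=II$, let $F=\gamma\mu_E\mathbf 1\{\bar E_1\ge\gamma\mu_E\}$. It has mean $c=\bar p\gamma\mu_E$ and variance $v'c^2$. Since $F\le\bar E_1$, we have $\ell(\theta)^Q\le\mathbb Ee^{-\theta F/(q\sigma_w^2)}$. With $\theta=yQ\sigma_w^2/c$, inequality (29) gives

$$\theta a_{II}+n\log\ell(\theta)\le-yr+\frac{Qv'}{q\eta_U}\,\psi_{Q/q}(y).$$

Here $Q/q\le\mu_{II}$ and $Qv'/(q\eta_U)\le\varrho_{II}$, and the claim follows as before. ∎

## X. Proof of Thm. 4.1

The equidistant scheme uses $s$ vectors $u_t$ whose indices are spaced $N/s$ apart. Up to a common diagonal unitary factor and the scale $\sqrt{s/N}$, they form an $s$-point Fourier basis. In particular, they are orthogonal.

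Let $F_k$ be the sum of the $N/s$ packets of period $k$. The gain in that period is $NF_k/P_x$, so the matrix corresponding to $X$ in (3) has eigenvalues $F_k/\sigma_w^2$. Hence

$$\frac{\varepsilon_u}{P_x}=\frac1s\sum_{k=1}^s\frac1{1+F_k/\sigma_w^2}.$$

This is the average of $s$ independent copies of $Z$ in (9), with $q=1$ and $n=N/s$. By (5), the choice $q=1$ is allowed for block transmission with any $Q$, and it gives $M=s$. Both claims now follow from Bound I of Thm. 3.1. ∎
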